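# CERTIFY WITH TWO POLYNOMIALS: A SHORT PROOF OF EXACT SAMPLE COMPLEXITY UNDER DEPENDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2026) determined how many binary outcomes are needed to certify that an operating rate lies between 2.5% and 7.5%. The answers are 936 under independence and 1,498, 1,518, 7,958 and 8,173 under five-wise, four-wise, three-wise and pairwise independence. The original proof relies on an archive of solver-generated rules, laws and 648 polynomials covering the null rates. We prove the same theorem from two short lists of integer roots per order. The polynomials with these roots define a rule that is valid on the whole null by monotonicity. Interpolation at the same roots defines laws that exclude every smaller sample. What remains is to evaluate explicit binomial sums, all of which are tabulated here. We also give short proofs of the accompanying scaling and odd order results.

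## 1 INTRODUCTION

An audit of an alarm or referral rate should rarely certify a system whose rate is outside tolerance, and should usually certify one that is on target. If the outcomes are only $r$-wise independent, the first requirement ranges over a continuum of rates and a polytope of laws at each rate. Anonymous (2026), called the source below, solves this design problem exactly. Its first main result is the list of minimum sample sizes in its Theorem 2.

The source finds each rule by linear programming with cutting planes. It then divides the null into about 160 intervals per order and supplies a polynomial for each interval. Every polynomial must be compared with the rule at all counts, and its expectation must be bounded through Bernstein coefficients. Separate solver output gives the lower bounds. These objects are stored in a supplement and checked by a program.

We choose two polynomials first and define the rule from them. They then dominate the rule by construction. Setting the rule to zero beyond their innermost roots gives it a monotone majorant on each side, so no interval cover is needed. For the lower bound, we take a tail of the nominal distribution and complete it to a null law by placing mass on the roots.

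This note contributes the following.

- We reduce both directions of the theorem to two elementary lemmas. They use no duality theorem, Bernstein expansion or theory of uniformly most powerful tests (Section 2).
- We prove all five exact values. The data for the four finite orders are 28 roots and eight cutoffs (Section 3).
- We separately shorten the proofs of two companion results, and extend the scaling law to odd orders (Section 4).

## 2 CERTIFICATION FROM INTEGER ROOTS

### 2.1 THE CONTRACT

Let $Y\in\{0,1\}^N$ and $T=\sum_iY_i$. Write $\mathcal L_r(p)$ for the laws under which any $r$ or fewer coordinates are independent $\mathrm{Bern}(p)$, with $r=\infty$ meaning full independence. Let $b_q$ and $\mathbb E_q$ denote the mass function and expectation of $\mathrm{Bin}(N,q)$. Fix $0<L<p_0<U<1$ and $\alpha,\rho\in(0,1)$, and put $g=b_{p_0}$.

**Definition 1 (Validity and retention).** *A rule is a function $\phi:\{0,\dots,N\}\to[0,1]$. It is valid at order $r$ if $\mathbb E_P\phi(T)\le\alpha$ whenever $P\in\mathcal L_r(p)$ and $p\in[0,L]\cup[U,1]$. Its retention is $\sum_tg(t)\phi(t)$. The least $N$ admitting a valid rule with retention at least $\rho$ is $N_r^\star$.*

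### 2.2 ONE ROOT SET FOR BOTH BOUNDS

Let $r\le N$. A *root set* is a set $Z\subseteq\{0,\dots,N\}$ of size $r$ consisting of disjoint pairs $\{z,z+1\}$ and, if $r$ is odd, one of the endpoints $0,N$. No integer lies strictly inside a pair, so $Q_Z(t)=\prod_{z\in Z}(t-z)$ does not change sign on $\{0,\dots,N\}$. Given root sets $Z_L$ and $Z_U$, define

$$\pi_q(t)=\alpha\,\frac{Q_{Z_q}(t)}{\mathbb E_qQ_{Z_q}(T)},\qquad q\in\{L,U\}.$$

Thus $\pi_q\ge0$ at every count and $\mathbb E_q\pi_q=\alpha$.

**Lemma 1 (A valid rule).** *For any two root sets, the following rule is valid at order $r$:*

$$\phi^\circ(t)=\min\{1,\pi_L(t),\pi_U(t)\}\;\mathbf 1\{\max Z_L<t<\min Z_U\}.$$

For the converse, fix $q\in\{L,U\}$ and let $\ell_z(t)=\prod_{y\in Z_q\setminus\{z\}}(t-y)/(z-y)$ for $z\in Z_q$.

**Lemma 2 (A bound for every rule).** *Let $A$ be a set of counts with $S=\sum_{t\in A}g(t)\pi_q(t)>0$. Suppose that the $r$ weights*

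$$w_z=\mathbb E_q\ell_z(T)-\frac{\alpha}{S}\sum_{t\in A}g(t)\ell_z(t),\qquad z\in Z_q,\tag{1}$$

*are nonnegative. Then every rule $\phi$ valid at order $r$ satisfies $\sum_{t\in A}g(t)\phi(t)\le S$.*

Both lemmas are proved in Appendix A. Take cutoffs $c<d$ and apply Lemma 2 to $\{t\le c\}$ at $L$ and to $\{t>d\}$ at $U$. If the weights are nonnegative, no valid rule has retention above

$$B=\sum_{t\le c}g(t)\pi_L(t)+\sum_{c<t\le d}g(t)+\sum_{t>d}g(t)\pi_U(t).\tag{2}$$

When $c$ and $d$ mark where the polynomials cross one, $B$ differs from the retention of $\phi^\circ$ only by the far tails that $\phi^\circ$ discards. This is why one choice of roots serves both directions.

## 3 EXACT SAMPLE COMPLEXITY

**Theorem 1 (Primary contract; Theorem 2 of the source).** *If $(L,U,p_0,\alpha,\rho)=(0.025,0.075,0.05,0.01,0.75)$, then*

$$N^\star_\infty=936,\quad N_5^\star=1498,\quad N_4^\star=1518,\quad N_3^\star=7958,\quad N_2^\star=8173.$$

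Table 1 contains every choice made for the finite orders. Tables 2 and 3 follow by substitution into the formulas of Section 2. Appendix A.4 completes the proof, and Appendix D shows how to reproduce the entries with a calculator.

Table 1: Roots and cutoffs. Each row is used at both of its sample sizes.

| $r$ | $N$ | $Z_L$ | $Z_U$ | $c$ | $d$ |
|---|---|---|---|---|---|
| 2 | 8172, 8173 | 202, 203 | 615, 616 | 344 | 376 |
| 3 | 7957, 7958 | 0, 198, 199 | 599, 600, $N$ | 310 | 366 |
| 4 | 1517, 1518 | 30, 31, 42, 43 | 107, 108, 127, 128 | 61 | 75 |
| 5 | 1497, 1498 | 0, 31, 32, 42, 43 | 106, 107, 125, 126, $N$ | 59 | 74 |

Table 2: The bound (2) at the smaller size and the retention of $\phi^\circ$ at the larger size. Each entry, including each total, is given to within $10^{-6}$.

| $r$ | $N$ | Quantity | $t\le c$ | $c<t\le d$ | $t>d$ | Total |
|---|---|---|---|---|---|---|
| 2 | 8172 | bound | .000401 | .049817 | .699769 | **.749987** |
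| 2 | 8173 | retention | .000398 | .049562 | .700071 | **.750031** |
| 3 | 7957 | bound | .000001 | .052028 | .697892 | **.749921** |
| 3 | 7958 | retention | .000001 | .051759 | .698244 | **.750004** |
| 4 | 1517 | bound | .027503 | .448534 | .273896 | **.749933** |
| 4 | 1518 | retention | .027036 | .446693 | .276627 | **.750357** |
| 5 | 1497 | bound | .020121 | .459557 | .270210 | **.749889** |
| 5 | 1498 | retention | .019706 | .457590 | .273036 | **.750332** |

Table 3: The weights (1) at the smaller size, rounded and listed by increasing root. Only their signs are used.

| $r$ | $q=L$, $A=\{t\le c\}$ | $q=U$, $A=\{t>d\}$ |
|---|---|---|
| 2 | .167, .822 | .314, .673 |
| 3 | .0017, .898, .090 | .510, .476, $2.7\times10^{-7}$ |
| 4 | .093, .297, .535, .060 | .206, .444, .176, .156 |
| 5 | .0004, .419, .026, .451, .088 | .521, .127, .053, .280, $1.2\times10^{-10}$ |

## 4 SCALING AND ODD ORDERS

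The source accompanies its exact values with two general statements. Neither is needed for Theorem 1.

**Proposition 1 (Scaling at every order).** *Fix $L,p_0,U,\rho$ and $k\ge1$. As $\alpha\to0$, both $N^\star_{2k}$ and $N^\star_{2k+1}$ are $\Theta(\alpha^{-1/k})$, and $N^\star_\infty=\Theta(\log(1/\alpha))$.*

This contains Proposition 4 of the source, which only places the odd order between its two even neighbours. A single interpolation replaces the averaged signed measures and the local limit theorem used there (Appendix B).

**Odd orders.** Extend a rule $\phi$ by zero to $\mathbb Z$. Let $V_r$ be the supremum of its mean over finitely supported laws on $\mathbb Z$ that share their first $r$ moments with $\mathrm{Bin}(N,p)$.

**Proposition 2 (Unrestricted range).** *For every rule, every $p\in[0,1]$ and every $k\ge1$, $V_{2k+1}=V_{2k}$.*

This is the identity in Theorem 3 of the source, whose other assertions follow by inclusion of the classes of laws. It holds because a nonzero polynomial that is nonnegative on $\mathbb Z$ has even degree (Appendix C).

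## 5 RELATED WORK

**The source.** The problem and the five values are due to Anonymous (2026), whose proof is the only earlier one we know. The coupling in Lemma 1 is the one used there for deterministic gates (its Proposition 5). We observe that it also covers randomised rules good enough to attain the exact minimum. The deletion argument in Appendix A.1 is also from the source. We reprove both.

**Discrete moment problems.** Polynomials with consecutive pairs of roots, and laws recovered by interpolation on those roots, are classical (Prékopa, 1988; 1990). Benjamini et al. (2012) and Peled et al. (2011) apply moment methods to limited independence and state the correspondence with count laws. These works bound a prescribed event. Lemma 2 adapts their complementary slackness argument to the choice of a test, with a whole nominal tail in place of the distinguished atom.

**Randomised and robust tests.** Acting with probability equal to a truncated nonnegative statistic is the randomised Markov inequality of Ramdas & Manole (2023). Magesh et al. (2022) and Larsson et al. (2025) study testing under moment constraints more generally. Our bound under independence is the usual multiplier argument of Neyman and Pearson (Lehmann & Romano, 2005).

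**Growth of polynomials.** Peled et al. (2011) obtain the exponent $\lfloor r/2\rfloor$ for the event that all bits are one. Bun & Steinke (2014) prove tail lower bounds by limiting the growth of a dual polynomial. Appendix B follows that strategy, using the interpolation idea behind the Remez inequality. The irrelevance of a final odd moment on an unbounded domain is classical; see Portnoy (2015) for an instance.

## 6 LIMITATIONS AND CONCLUSION

Theorem 1 is a numerical statement, and our proof still requires arithmetic. It removes the solver output, the checks at every count and the subdivision of the null. Lemmas 1 and 2 hold for every contract, but we do not claim that their bounds always meet. The source's three further contracts, its clustered designs and its conjecture on general boundary reduction are not treated here. For the primary contract, two root sets per finite order determine both a rule of minimum sample size and the laws that prove it minimal.

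## REPRODUCIBILITY STATEMENT

Every entry of Tables 2 and 3 is a rational number determined by Table 1. The entries were evaluated by longhand decimal arithmetic with guard digits, as described in Appendix D, and have not been rerun in exact arithmetic by a program. The source's archive was not used. Its printed values served only as a cross-check, and our bounds at orders two, three and four agree with its Table 4 to all six decimals. At order five our choice gives a slightly weaker bound, which suffices.

## AI USE STATEMENT

This note, including its proofs and arithmetic, was produced by an AI system.

## REFERENCES

Anonymous. Certify or abstain: Auditing thresholded decisions under dependence. Submission to ICLR 2027, 2026.

Itai Benjamini, Ori Gurel-Gurevich, and Ron Peled. On K-wise independent distributions and Boolean functions. arXiv:1201.3261, 2012.

Mark Bun and Thomas Steinke. Weighted polynomial approximations: Limits for learning and pseudorandomness. arXiv:1412.2457, 2014.

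R. M. Dudley. Some inequalities for continued fractions. *Mathematics of Computation*, 49:585–593, 1987.

Martin Larsson, Aaditya Ramdas, and Johannes Ruf. Testing hypotheses generated by constraints. arXiv:2504.02974, 2025.

E. L. Lehmann and Joseph P. Romano. *Testing Statistical Hypotheses*. Springer, 3rd edition, 2005.

Akshayaa Magesh, Zhongchang Sun, Venugopal V. Veeravalli, and Shaofeng Zou. Robust multi-hypothesis testing with moment constrained uncertainty sets. arXiv:2210.12869, 2022.

Ron Peled, Ariel Yadin, and Amir Yehudayoff. The maximal probability that k-wise independent bits are all 1. *Random Structures & Algorithms*, 38(4):502–525, 2011.

Stephen Portnoy. Exact probability bounds under moment-matching restrictions. arXiv:1411.2566v2, 2015.

András Prékopa. Boole-Bonferroni inequalities and linear programming. *Operations Research*, 36:145–162, 1988.

András Prékopa. The discrete moment problem and linear programming. *Discrete Applied Mathematics*, 27(3):235–254, 1990.

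Aaditya Ramdas and Tudor Manole. Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities. arXiv:2304.02611, 2023.

## A PROOF OF THE EXACT VALUES

### A.1 TWO STANDARD FACTS

**Count laws.** A law on $\{0,\dots,N\}$ is the law of $T$ under some member of $\mathcal L_r(q)$ if and only if it agrees with $\mathrm{Bin}(N,q)$ on polynomials of degree at most $r$.

Necessity holds because such a polynomial in $T$ expands into products of at most $r$ coordinates. For sufficiency, draw $T$ from the law and put ones in a uniformly random set of $T$ positions. Any $s\le r$ specified coordinates are all one with probability $\mathbb E\binom Ts/\binom Ns=q^s$. Inclusion and exclusion then gives their joint law.

**Larger samples.** Given a valid rule for $N$ outcomes, delete one of $N+1$ outcomes uniformly at random and apply the rule to the rest. The resulting certification probability depends only on the total. It is valid and has the same retention. Hence impossibility at one size implies impossibility at all smaller sizes.

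### A.2 PROOF OF LEMMA 1

Put $f(t)=\pi_L(t)\mathbf 1\{t>\max Z_L\}$. Every factor $t-z$ is positive and increasing beyond the largest root, so $f$ is nondecreasing. Also $\phi^\circ\le f\le\pi_L$ at every count.

Let $Y$ have a law in $\mathcal L_r(p)$ with $p\le L$. Change each zero to one independently with probability $(L-p)/(1-p)$. The new vector has a law in $\mathcal L_r(L)$ and a count $T'\ge T$. Therefore

$$\mathbb E\phi^\circ(T)\le\mathbb Ef(T)\le\mathbb Ef(T')\le\mathbb E\pi_L(T')=\alpha.$$

For $p\ge U$, keep each one independently with probability $U/p$, and use the nonincreasing function $\pi_U(t)\mathbf 1\{t<\min Z_U\}$ in the same way. □

### A.3 PROOF OF LEMMA 2

Consider the nonnegative measure

$$\nu=\frac\alpha S\,g\mathbf 1_A+\sum_{z\in Z_q}w_z\delta_z.$$

By (1), it agrees with $\mathrm{Bin}(N,q)$ on each $\ell_z$. Since $\pi_q$ vanishes on $Z_q$, both measures give $\pi_q$ the integral $\alpha$. These $r+1$ polynomials span all polynomials of degree at most $r$, including the constants. So $\nu$ is a probability law, and by Appendix A.1 it is the count law of a member of $\mathcal L_r(q)$. Validity gives

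$$\frac\alpha S\sum_{t\in A}g(t)\phi(t)\le\sum_t\nu(t)\phi(t)\le\alpha.\qquad\square$$

### A.4 PROOF OF THEOREM 1

**Finite orders.** The sets in Table 1 are root sets. At the larger size in each row, $\phi^\circ$ is valid by Lemma 1 and has retention above $0.75$ by Table 2. At the smaller size, all weights are positive by Table 3. Lemma 2 therefore bounds the retention of every valid rule by (2), which is below $0.75$ by Table 2. Appendix A.1 excludes all smaller sizes.

**Independence, $N=936$.** Let $\phi$ equal $0.28$ at 35, one on $\{36,\dots,51\}$, $0.57$ at 52, and zero elsewhere. It has a nondecreasing and a nonincreasing majorant with means

$$\mathbb E_L[\mathbf 1\{T\ge36\}+0.28\cdot\mathbf 1\{T=35\}]\approx.0084841+0.28(.0052717)<.00997,$$

$$\mathbb E_U[\mathbf 1\{T\le51\}+0.57\cdot\mathbf 1\{T=52\}]\approx.0079916+0.57(.0035101)<.009993.$$

The couplings of Appendix A.2 preserve full independence, so $\phi$ is valid. Its retention is approximately

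$$0.28(.012411)+.722449+0.57(.042359)\approx.75007>0.75.$$

**Independence, $N=935$.** Let $\mu=2.42\,b_L+11.76\,b_U$. The ratio $\mu/g$ is a sum of two exponentials in $t$, so it is convex. Its rounded values at $35,36,51,52$ are $1.0022$, $0.489$, $0.650$ and $1.0008$. Thus $g>\mu$ exactly on $\{36,\dots,51\}$. Every valid rule satisfies

$$\sum_tg\phi\le\sum_t\mu\phi+\sum_t(g-\mu)_+\le14.18\,\alpha+\sum_{t=36}^{51}(g-\mu)(t).$$

The right side is approximately

$$.1418+.724174-2.42(.0083539)-11.76(.0081853)\approx.74950<0.75.$$

Appendix A.1 again excludes all smaller sizes. □

## B SCALING IN THE ERROR LEVEL

**Proof of Proposition 1.** Constants may depend on $L,p_0,U,\rho,k$. Nesting of the classes gives $N^\star_{2k+1}\le N^\star_{2k}$.

*Upper bound and independence.* This part follows the source. Let $\delta=\frac12\min(p_0-L,U-p_0)$ and certify when $|T-Np_0|<\delta N$. Retention tends to one. At a null rate $p$, certification requires $|T-Np|\ge\delta N$. In the expansion of $\mathbb E(\sum_i(Y_i-p))^{2k}$ only terms with at most $k$ distinct indices survive, so this moment is $O(N^k)$. Markov's inequality bounds the error at order $2k$ by $O(N^{-k})$.

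Under independence, Hoeffding's inequality gives error at most $2e^{-2\delta^2N}$. Conversely, $b_L\ge(L/p_0)^Ng$ forces $\alpha\ge(L/p_0)^N\rho$.

*Lower bound.* Let $\phi$ be valid at order $2k+1$ with retention at least $\rho$, and suppose $N\ge N_0$ for a large constant $N_0$. By Appendix A.1 and finite linear programming duality, some polynomial $\pi$ of degree at most $2k+1$ has $\pi\ge\phi\ge0$ at all counts and $\mathbb E_L\pi\le\alpha$.

Put $\theta=(L+p_0)/2$. By the inequalities of Markov and Chebyshev, the counts $x\in[NL/2,N\theta]$ with $\pi(x)\le2\alpha$ have $b_L$-mass at least $1/3$. Each atom is $O(N^{-1/2})$, so there are $\Omega(\sqrt N)$ such counts. Choose $x_0,\dots,x_{2k}$ among them with gaps $\Omega(\sqrt N)$.

Interpolate $\pi$ at these points and at $0$, and evaluate at a count $t>N\theta$. The coefficient of $\pi(0)\ge0$ is $\prod_i(t-x_i)/(-x_i)<0$, so that term may be dropped. Every other coefficient has absolute value at most $(2/L)\,O(\sqrt N)^{2k}$. Hence $\phi(t)\le\pi(t)=O(\alpha N^k)$, and

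$$\rho\le\mathbb P_{p_0}(T\le N\theta)+O(\alpha N^k)\le\rho/2+O(\alpha N^k).$$

Thus $N=\Omega(\alpha^{-1/k})$. By Appendix A.1 this applies at $N=\max(N_0,N^\star_{2k+1})$. For small $\alpha$ that maximum must therefore be $N^\star_{2k+1}$. □

## C ODD ORDERS

**Proof of Proposition 2.** Suppose first that $\mathrm{Bin}(N,p)$ is supported in a set $Z$ of $2k$ consecutive integers. Then $Q_Z$ is nonnegative on $\mathbb Z$ and has mean zero under every competing law. Each such law lives on $Z$, where its moments determine it. Both suprema therefore equal $\mathbb E_p\phi$.

Otherwise the binomial has more than $2k$ support points. Let $m(w)$ list the first $2k+1$ moments of a finitely supported law $w$ on $\mathbb Z$. The set of pairs $(m(w),y)$ with $y\le\mathbb E_w\phi$ is convex, and $(m(b_p),V_{2k+1})$ is not in its interior. So there is a nonzero $(u,a)$ such that

$$u\cdot m(w)+ay\le u\cdot m(b_p)+aV_{2k+1}$$

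throughout the set. Letting $y\to-\infty$ shows $a\ge0$. Taking $w=\delta_x$ shows that the polynomial

$$\pi(x)=aV_{2k+1}+u\cdot\{m(b_p)-m(\delta_x)\}$$

satisfies $\pi\ge a\phi\ge0$ on $\mathbb Z$. Its degree is therefore at most $2k$, and $\mathbb E_p\pi=aV_{2k+1}$.

If $a=0$, then $\pi$ vanishes at more than $2k$ points and $u=0$, a contradiction. Hence $V_{2k}\le\mathbb E_p\pi/a=V_{2k+1}$. The reverse inequality holds by inclusion. □

## D COMPUTATION

**Reduction to binomial values.** For a cutoff $x$, let $G(x)=\sum_{t\le x}g(t)$, $u=Np_0-x$ and $M_j=\sum_{t\le x}(x-t)_j\,g(t)$, where $(\cdot)_j$ is the falling factorial. Sum by parts using $p_0(N-t)g(t)=(1-p_0)(t+1)g(t+1)$. This gives

$$M_0=G(x),\qquad M_1=p_0(N-x)g(x)-uM_0,$$

$$M_{j+1}=(1-p_0)\,j\,(x-j+1)M_{j-1}-\{u+(2-p_0)j\}M_j\qquad(j\ge1).$$

Every sum in (1) and (2) is thus determined by ordinary binomial moments and the values in Table 4. Values at the next sample size follow from

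$$g_{N+1}(x)=\frac{(1-p_0)(N+1)}{N+1-x}\,g_N(x),\qquad G_{N+1}(x)=G_N(x)-p_0\,g_N(x).$$

Table 4: Nominal binomial probabilities at the cutoffs.

| $N$ | $g(c)$ | $G(c)$ | $g(d)$ | $G(d)$ |
|---|---|---|---|---|
| 8172 | $7.59573\times10^{-5}$ | $4.31022\times10^{-4}$ | .005167944 | .05024793 |
| 7957 | $3.81068\times10^{-7}$ | $1.60237\times10^{-6}$ | .005384258 | .05202936 |
| 1517 | .01014721 | .04207303 | .04695921 | .4906070 |
| 1497 | .00792253 | .03098715 | .04727135 | .4905446 |

We obtained $g$ from Stirling's series. Read backwards, the recurrence is a continued fraction with positive terms for $G/g$, which supplied $G$. Evaluating binomial tails by continued fractions goes back to Markov; see also Dudley (1987).

**Retention rows.** At the larger sizes, $\phi^\circ$ equals $\pi_L$ on $(\max Z_L,c]$, one on $(c,d]$, and $\pi_U$ on $(d,\min Z_U)$. The one exception is $\phi^\circ(59)=1$ at order five. By monotonicity, this description needs checking only next to the cutoffs. The two discarded tails contribute less than $2\times10^{-7}$ in total in each row.

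**A worked case.** At order two and $N=8172$,

$$\pi_L(t)=\frac{(t-202)(t-203)}{20218.25},\qquad\pi_U(t)=\frac{(615-t)(616-t)}{57344.25}.$$

The numerator of $\pi_U$ has nominal mean $43195.53$ and equals $57360+480(376-t)+(376-t)_2$. At $x=376$ we have $(M_0,M_1,M_2)\approx(.05024793,\,.376382,\,4.9446)$. Hence

$$S=\frac{43195.53-57360M_0-480M_1-M_2}{57344.25}\approx.6997685.$$

Since $\ell_{616}(t)=t-615$,

$$w_{616}=-2.1+\frac{\alpha}{S}(206.4-239M_0-M_1)\approx.673,\qquad w_{615}=1-\frac\alpha S(1-M_0)-w_{616}\approx.314.$$

**The two smallest weights.** These are small because $\ell_N$ has a large denominator, so their signs need little precision. At orders three and five, formula (1) reads

$$w_N\approx\frac{559.19-544.75}{7358\cdot7357}\qquad\text{and}\qquad w_N\approx\frac{26732-26301}{1391\cdot1390\cdot1372\cdot1371}.$$
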